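\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\br}{br}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}

\begin{document}\allowdisplaybreaks

\begin{center}
{\Large\bf Infinite Viterbi alignments in two-state hidden Markov trees and the branching number}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent{\large\bf Abstract}

\smallskip
\noindent Hidden Markov models (HMMs) are commonly decoded by the Viterbi, or maximum a posteriori, alignment. Lember and Koloydenko showed that with two hidden states, positive transition probabilities and distinct emission distributions, the alignment almost surely has a limit as the data grow. The same models are also used on trees, and we determine how far this theorem extends to them. It holds on every locally finite tree of branching number one. Conversely, every tree of bounded degree with branching number greater than one has a subtree on which some such model almost surely has no infinite Viterbi alignment, however ties are broken. If the tree is spherically symmetric, there is no need to pass to a subtree. We also give open sets of Gaussian counterexamples on particular trees with branching number arbitrarily close to one. Finally, for the symmetric model on the binary tree with flip probability $\varepsilon<1/2$, in which states are revealed sufficiently rarely and are otherwise erased, the infinite alignment exists if $\varepsilon<1/12$ and does not exist if $\varepsilon>1/12$.

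\bigskip
\noindent{\large\bf Keywords}

\smallskip
\noindent Hidden Markov trees, Viterbi alignment, nodes, barriers, branching number

\section{Introduction}

Let $T$ be an infinite, locally finite tree with root $o$. A {\em two-state HMM} consists of a transition matrix $\mathbb{P}=(p_{lm})$ on $S=\{a,b\}$ with positive entries, and two emission distributions $P_a\ne P_b$. These two assumptions are in force throughout. The hidden state $Y_o$ follows the stationary distribution $\pi$. Given the states down to some depth, each vertex of the next level draws its state independently from the row of $\mathbb P$ indexed by the state of its parent. Given $Y=(Y_v)_{v\in T}$, the observations $X_v$ are independent with laws $P_{Y_v}$. If $T$ is a half-line, this is the usual HMM.

Two-state models on trees are a standard description of wavelet coefficients \citep{CNB}, and the Viterbi algorithm finds their most likely hidden configuration as it does on a line \citep{DGG}. Each new level of observations may change that configuration all the way up to the root. It is therefore natural to ask whether the alignment settles down.

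On the half-line much is known. After the work of \citet{CR} and \citet{C}, \citet{LK} proved that every two-state HMM almost surely has infinitely many strong nodes, and hence an infinite Viterbi alignment. The theorems for more states \citep{LK2} and for pairwise Markov models \citep{LS} impose conditions on the parameters. The counterexamples in this literature use more states: four states and zeros in $\mathbb P$ for the absence of nodes \citep{LK2}, and a reducible chain \citep{LS} or infinitely many states \citep{ChR} for the absence of a limit. Here we keep the two-state model unchanged and ask {\em on which trees the infinite alignment exists with no further condition on the parameters.} We know of no earlier answer to this question.

The answer is given by the branching number $\br(T)$ of \citet{L90}. {\em The two-state theorem holds whenever $\br(T)=1$}, which includes all trees of subexponential growth (Theorem~\ref{thm:pos}). Our main result is the converse: {\em if $T$ has bounded degree and $\br(T)>1$, the theorem fails on a subtree of $T$, and on $T$ itself if $T$ is spherically symmetric} (Theorems~\ref{thm:neg} and~\ref{thm:main}). Theorem~\ref{thm:gauss} shows that failure is not caused by ties or by exceptional parameter values. Theorem~\ref{thm:binary} locates the transition between existence and non-existence in one model on the binary tree.

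A Viterbi alignment is a ground state of an Ising model in a random field, although here the fields are dependent and have arbitrary distributions. Independent fields on regular trees were studied by \citet{BRZ}. On general trees, \citet{L89} expressed the critical temperature in zero field through $\br(T)$, and \citet{B} characterized uniqueness of ground states for a class of random couplings in zero field. \citet{RW} gave a condition related to the branching number under which parsimony beats random guessing at the root. These results concern the influence of boundary conditions or the accuracy of an estimate. Our converse concerns the convergence of one particular sequence of optimizers on a single realization. Failure of such convergence is known in spin glasses as chaotic size dependence \citep{NS}.

\section{Preliminaries}\label{sec:prelim}

Write $|v|$ for the depth of a vertex, $v^-$ for its parent, $\ch(v)$ for its children, and $T_v$ for the tree formed by $v$ and its descendants. A {\em subtree} is a connected subgraph containing $o$, and $T^n=\{v:|v|\le n\}$. A {\em ray} is an infinite descending path. An {\em antichain} is a set of vertices none of which descends from another. A {\em cutset} of $T_v$ is a finite antichain in $T_v\setminus\{v\}$ that meets every ray from $v$; it may be empty if $T_v$ is finite. The branching number is
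$$\br(T)=\sup\Big\{\lambda\ge1:\ \inf_{\Pi}\sum_{w\in\Pi}\lambda^{-|w|}>0\Big\},$$
where $\Pi$ runs over the cutsets of $T$. It cannot increase on passing to a subtree. If $\rho\in(0,1)$ and $\rho\br(T)<1$, then for every $v$,
\begin{equation}\label{eq:cut}
\inf\Big\{\sum_{w\in\Pi}\rho^{|w|-|v|}:\ \Pi\text{ a cutset of }T_v\Big\}=0.
\end{equation}
Indeed, a cutset of $T$ with $\sum\rho^{|w|}<\rho^{|v|}$ contains neither $v$ nor an ancestor of $v$, so it restricts to a cutset of $T_v$. A tree is {\em spherically symmetric} if the number of children of $v$ depends only on $|v|$.

Let $f_a,f_b$ be densities of $P_a,P_b$ with respect to a common measure, and discard the points at which both vanish. A {\em Viterbi alignment} on a finite subtree $U$ is any $y\in S^U$ maximizing
$$\pi_{y_o}\prod_{v\in U\setminus\{o\}}p_{y_{v^-}y_v}\prod_{v\in U}f_{y_v}(X_v).$$
We call $y\in S^T$ an {\em infinite Viterbi alignment} if, for every finite $A\subset T$ and all large $n$, some Viterbi alignment on $T^n$ agrees with $y$ on $A$. A vertex $v$ {\em oscillates} if for infinitely many $n$ all Viterbi alignments on $T^n$ have state $a$ at $v$, and for infinitely many $n$ they all have state $b$ there. One oscillating vertex rules out an infinite Viterbi alignment.

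The Viterbi algorithm computes, from the leaves of $U$ upward,
$$\delta^U_v(l)=f_l(X_v)\prod_{w\in\ch(v)\cap U}\max_{m\in S}p_{lm}\delta^U_w(m).$$
The Viterbi alignments are exactly the configurations obtained by {\em backtracking}: $y_o$ maximizes $\pi_l\delta^U_o(l)$, and each further $y_v$ maximizes $p_{y_{v^-}l}\delta_v^U(l)$. Backtracking uses only the {\em scores} $r_v^U=\log(\delta^U_v(a)/\delta^U_v(b))$. With $\ell_v=\log(f_a(X_v)/f_b(X_v))\in[-\infty,\infty]$, they satisfy
\begin{equation}\label{eq:rec}
r_v^U=\ell_v+\sum_{w\in\ch(v)\cap U}\varphi(r_w^U),\qquad
\varphi(r)=\log\frac{\max\{p_{aa}e^r,p_{ab}\}}{\max\{p_{ba}e^r,p_{bb}\}},
\end{equation}
where $\varphi$ is extended to $\pm\infty$ by continuity. If every $r_v^{T^n}$ is eventually constant in $n$, then backtracking with the limiting scores gives an infinite Viterbi alignment.

Let $\alpha\le\beta$ be the numbers $\log(p_{ab}/p_{aa})$ and $\log(p_{bb}/p_{ba})$ in increasing order. The function $\varphi$ is constant on $[-\infty,\alpha]$ and on $[\beta,\infty]$, and for some constant $\varphi_0$,
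\begin{equation}\label{eq:slope}
\varphi(r)=\kappa r+\varphi_0\quad\text{on }[\alpha,\beta].
\end{equation}
The three cases of \citet{LK} appear here as follows. If $p_{aa}>p_{ba}$, then $\kappa=1$. If $p_{aa}<p_{ba}$, then $\kappa=-1$. If $p_{aa}=p_{ba}$, then $\alpha=\beta$ and we put $\kappa=1$. The range $I$ of $\varphi$ is a compact interval.

We adapt the nodes and barriers of that paper to the upward recursion. A vertex is a {\em strong $a$-node} if its score exceeds $\beta$, and a {\em strong $b$-node} if its score is below $\alpha$. A strong $l$-node other than the root receives state $l$ whatever the state of its parent. For finite subtrees $A\subset U_0$, the observations on $U_0$ form a {\em barrier for $A$} if the scores $r_v^U$, $v\in A$, are the same for all finite subtrees $U\supset U_0$ and all values of the observations outside $U_0$.

\section{Main results}

\subsection{Trees of small branching number}

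On a line, a suitable long word forces a node. On a tree, side branches may cancel the effect of a given word. They cannot, however, cancel the effects of two sufficiently different words at once.

\begin{lemma}\label{lem:path}
For every two-state HMM there are $C<\infty$ and $\rho\in(0,1)$, not depending on $T$, with the following property. Let $v_1,\dots,v_n$ be a descending path, and let $c_1,\dots,c_{n-1}$ be real random variables determined by the observations off the path. Then the probability that there exist $R_1,\dots,R_n\in[\alpha,\beta]$ with
\begin{equation}\label{eq:free}
R_j=\ell_{v_j}+c_j+\varphi(R_{j+1}),\qquad 1\le j<n,
\end{equation}
is at most $C\rho^n$.
\end{lemma}

\begin{proof}
We first find $l\in S$, $k\ge1$ and $\gamma>0$ with the following property. If $\ell_1,\dots,\ell_k$ are the log-likelihood ratios of independent observations from $P_l$, then for all signs $\sigma_j=\pm1$ and every interval $K$ of length $2(\beta-\alpha)$,
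\begin{equation}\label{eq:anti}
\Prob\Big(\text{all }\ell_j\text{ are finite and }\sum_{j=1}^k\sigma_j\ell_j\in K\Big)\le1-\gamma.
\end{equation}
If $P_l(|\ell|=\infty)>0$ for some $l$, take that $l$ and $k=1$. Otherwise $P_a$ and $P_b$ are equivalent, and $\ell$ is not $P_a$-almost surely constant because $P_a\ne P_b$. Take $l=a$, and choose $t<t'$ with $\gamma_0=\min\{P_a(\ell\le t),P_a(\ell\ge t')\}>0$. Choose $k$ with $k(t'-t)>2(\beta-\alpha)$. Consider the event that $\ell_j\ge t'$ whenever $\sigma_j=1$ and $\ell_j\le t$ whenever $\sigma_j=-1$, and the event with the two roles reversed. Any value of the sum on the first event exceeds any value on the second by more than $2(\beta-\alpha)$. Hence the sum avoids $K$ throughout one of the two events, and \eqref{eq:anti} holds with $\gamma=\gamma_0^k$.

Now suppose that \eqref{eq:free} holds. Then $\ell_{v_1},\dots,\ell_{v_{n-1}}$ are finite. By \eqref{eq:slope}, for each block $\{i,\dots,i+k-1\}\subset\{1,\dots,n-1\}$,
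$$\sum_{j=i}^{i+k-1}\kappa^j(\ell_{v_j}+c_j+\varphi_0)=\kappa^iR_i-\kappa^{i+k}R_{i+k}.$$
So the sum of $\kappa^j\ell_{v_j}$ over the block lies in an interval of length $2(\beta-\alpha)$ determined by the $c_j$. Take $N=\lfloor(n-1)/k\rfloor$ disjoint blocks, and let $N'$ be the number of those on which $Y$ is identically $l$. Given $Y$ and the observations off the path, the blocks are independent. The conditional probability of our event is therefore at most $(1-\gamma)^{N'}$. Put $p_*=\min p_{lm}$. Given the hidden states on the earlier blocks, a block is identically $l$ with probability at least $p_*^k$. Thus $\E(1-\gamma)^{N'}\le(1-\gamma p_*^k)^N$, and we may take $\rho=(1-\gamma p_*^k)^{1/k}$.
\end{proof}

\begin{theorem}\label{thm:pos}
Fix a two-state HMM, and let $\rho$ be as in Lemma~\ref{lem:path}. If $\br(T)<1/\rho$, in particular if $\br(T)=1$, then the following hold almost surely.
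\begin{enumerate}[a)]
\item Every finite subtree has a barrier. Hence the scores are eventually constant and an infinite Viterbi alignment exists.
\item For the limiting scores, every ray contains infinitely many strong nodes.
\end{enumerate}
\end{theorem}

\begin{proof}
a) Fix $v$ and a cutset $\Pi=\{w_1,\dots,w_N\}$ of $T_v$. The component $W$ of $v$ in $T_v\setminus\Pi$ is finite by K\"onig's lemma. For $s\in I^N$, run \eqref{eq:rec} on $W$ with $s_i$ in place of $\varphi(r_{w_i})$, and let $\Phi(s)$ be the resulting value of $\varphi(r_v)$. The function $\Phi$ is continuous. It is monotone in $s_i$ in the non-random direction $\kappa^{|w_i|-|v|}$. It therefore attains its minimum and maximum at two non-random opposite corners of $I^N$.

Move from one of these corners to the other, changing $s_1,\dots,s_N$ in turn. If $\Phi$ is not constant on $I^N$, it is not constant along one of these $N$ edges, say the $i$th. Along that edge, only the scores on the path from $v$ to $w_i^-$ vary. At a point where one of these scores lies outside $[\alpha,\beta]$, the function $\Phi$ is locally constant along the edge. Hence at some point of the edge they all lie in $[\alpha,\beta]$. This is the event of Lemma~\ref{lem:path}, with $c_j$ the total contribution of the other children of the $j$th vertex of the path. Consequently,
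$$\Prob(\Phi\text{ is not constant})\le C\sum_{w\in\Pi}\rho^{|w|-|v|}.$$
By \eqref{eq:cut}, almost surely $\Phi$ is constant for some $\Pi$. Then $\varphi(r_v^U)$ has the same value for all $U\supset W\cup\Pi$, whatever the observations outside $W$. Apply this to all children of the vertices of a finite subtree $A$. By \eqref{eq:rec}, we obtain a barrier for $A$.

b) The limiting scores satisfy \eqref{eq:rec} with $U=T$, and the limiting score of $w$ is determined by the observations on $T_w$. By Lemma~\ref{lem:path}, the path from $v$ to a descendant $w$ contains no strong node with probability at most $C\rho^{|w|-|v|}$. Every ray from $v$ meets every cutset of $T_v$. By \eqref{eq:cut}, almost surely every ray from every $v$ contains a strong node.
\end{proof}

For the half-line, Theorem~\ref{thm:pos} recovers the existence theorem of \citet{LK}, treating their three cases together. Like their result, it needs no integrability of $\ell$. It does not give their additional information on which type of node must occur.

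\subsection{Trees of branching number greater than one}\label{sec:neg}

Say that a vertex {\em branches} if it has at least two children, and let $B(v)$ be the number of strict ancestors of $v$ that branch. A tree {\em branches steadily at rate $c>0$} if every vertex has a child and $\inf_v(B(v)-c|v|)>-\infty$.

\begin{lemma}\label{lem:subtree}
If $T$ has bounded degree and $\br(T)>1$, then some subtree of $T$ branches steadily. If $T$ is also spherically symmetric, then $T$ itself branches steadily.
\end{lemma}

\begin{proof}
Let $D\ge2$ bound the number of children, and fix $\lambda\in(1,\br(T))$. Put
$$\chi(v)=\min\Big\{1,\ \inf_\Pi\sum_{w\in\Pi}\lambda^{|v|-|w|}\Big\},$$
with the infimum over the cutsets of $T_v$. Then $\chi(o)>0$. Choosing for each child $w$ of $v$ either $\{w\}$ or a cutset of $T_w$ gives a cutset of $T_v$. Hence $\sum_{w\in\ch(v)}\chi(w)\ge\lambda\chi(v)$.

Build a subtree downward from $o$. If a retained vertex $v$ has a child with $\chi(w)\ge\sqrt\lambda\,\chi(v)$, retain one such child and no other. Otherwise at least two children satisfy $\chi(w)\ge\omega\chi(v)$, where $\omega=\min\{1,(\lambda-\sqrt\lambda)/D\}$; retain two of them. With $B$ computed in this subtree,
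$$1\ge\chi(v)\ge\chi(o)\,\lambda^{(|v|-B(v))/2}\,\omega^{B(v)}.$$
Taking logarithms shows that the subtree branches steadily.

If $T$ is spherically symmetric, every vertex has a child, and the level of $v\neq o$ is a cutset with at most $D^{B(v)}$ vertices. So $D^{B(v)}\ge\chi(o)\lambda^{|v|}$.
\end{proof}

From now on identify $a$ with $+1$ and $b$ with $-1$. Call a model {\em symmetric} if $p_{aa}=p_{bb}=(1+\theta)/2$ with $0<\theta<1$, the observations are integers, and $f_a(x)=f_b(-x)$. Then
$$\varphi(r)=\max\{-J,\min\{r,J\}\},\qquad J=\log\frac{1+\theta}{1-\theta}.$$
Let $\mu_w$ be the law of the observations on $T_w$. In a symmetric model it is invariant under a change of sign of all these observations.

\begin{lemma}\label{lem:dec}
Consider a symmetric model and an antichain $w_1,w_2,\dots$ of non-root vertices.
\begin{enumerate}[a)]
\item Given all states and observations outside $T_{w_1},\dots,T_{w_k}$, the joint law of the observations on these trees is at least $(1-\theta)^k\mu_{w_1}\otimes\dots\otimes\mu_{w_k}$.
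\item Suppose the antichain is infinite, the event $O_i$ is determined by the observations on $T_{w_i}$, and $\inf_i\Prob(O_i)>0$. Then almost surely infinitely many $O_i$ occur.
\end{enumerate}
\end{lemma}

\begin{proof}
Under the conditioning, the $k$ trees are independent. Each $Y_{w_i}$ takes each value with conditional probability at least $(1-\theta)/2$, against $1/2$ unconditionally. This proves a). It follows that $O_i$ has conditional probability at least $(1-\theta)\Prob(O_i)$ given which of $O_1,\dots,O_{i-1}$ occur. The conditional Borel--Cantelli lemma gives b).
\end{proof}

We shall follow the change in the scores caused by one new level of observations. The next lemma shows that a rare change is amplified at every branching vertex, provided that it is measured with a suitable weight. The weight is needed at vertices with two children, where the unweighted gain can be exactly one.

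Let $\xi_1,\dots,\xi_k$ be independent symmetric random variables with values in $\{-1,0,1\}$, and put
\begin{equation}\label{eq:ZG}
z_i=\Prob(\xi_i=0),\qquad Z=\Prob\Big(\sum_j\xi_j=0\Big),\qquad G_i=\Prob\Big(\sum_{j\ne i}\xi_j\in\{0,1\}\Big).
\end{equation}

\begin{lemma}\label{lem:gain}
Let $h(z)=1+z/3$ and $\Gamma=h(Z)\sum_{i}G_i/h(z_i)$. Then $G_i\ge1/k$. Moreover, $\Gamma=1$ if $k=1$, and $\Gamma\ge g:=1.07$ if $k\ge2$.
\end{lemma}

\begin{proof}
A sum of $j$ independent fair signs lies in $\{0,1\}$ with probability $\gamma_j=2^{-j}\binom{j}{\lfloor j/2\rfloor}$. We have $\gamma_{2i}=\gamma_{2i-1}$ and $(2i+2)\gamma_{2i+1}=(2i+1)\gamma_{2i}$. So $\gamma_j$ is non-increasing and $(j+1)\gamma_j$ is non-decreasing. Conditioning on the number of non-zero terms gives $G_i\ge\gamma_{k-1}\ge1/k$.

The case $k=1$ is immediate. For $k\ge3$ we have $\sum_iG_i\ge3\gamma_2=3/2$. Since $1\le h\le4/3$, this gives $\Gamma\ge9/8$. For $k=2$ we have $G_1=(1+z_2)/2$ and $G_2=(1+z_1)/2$. By the inequality of arithmetic and geometric means,
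$$\Gamma\ge h(Z)\Big(\frac{1+z_1}{h(z_1)}\Big)^{1/2}\Big(\frac{1+z_2}{h(z_2)}\Big)^{1/2}.$$
All three factors are at least one. If some $z_i\ge1/3$, its factor is at least $\sqrt{6/5}>g$. Otherwise $Z\ge(1-z_1)(1-z_2)/2\ge2/9$, and $h(Z)\ge29/27>g$.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $D\ge2$ be an integer and let $c>0$. There is a symmetric two-state HMM, with a finite alphabet and positive emission probabilities, that has the following property. On every tree that has at most $D$ children per vertex and branches steadily at rate $c$, almost surely infinitely many vertices oscillate.
\end{theorem}

\begin{proof}
{\em The model.} Choose $\theta\in(0,D^{-2})$ so small that
\begin{equation}\label{eq:eta}
\eta:=(1-\theta)^{2D+2}(1-D^2\theta)\quad\text{satisfies}\quad\eta g^c>1.
\end{equation}
Let $p_{aa}=p_{bb}=(1+\theta)/2$, and take the alphabet $\{-D-2,\dots,D+2\}$. Put $f_{\pm1}(0)=1-\theta$, and distribute the remaining mass $\theta$ so that $f_{\pm1}(x)$ is proportional to $e^{\pm Jx/2}$ for $x\ne0$. Then $\ell_v=JX_v$. Let $f_*>0$ be the smallest emission probability. Given all other observations, $X_v$ takes any prescribed value with probability at least $f_*$.

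Put $m_v^n=\varphi(r_v^{T^n})/J$ for $|v|\le n$, and $m_v^n=0$ for $|v|>n$. With $\sgn0=0$, recursion \eqref{eq:rec} becomes
$$m_v^n=\sgn(X_v+\Sigma_v^n),\qquad \Sigma_v^n=\sum_{w\in\ch(v)}m_w^n,\qquad |v|\le n.$$

{\em One step of the recursion.} Fix $n$ and put
$$z_v=\Prob(m_v^n=0),\qquad d_v=\E|m_v^{n+1}-m_v^n|,\qquad e_v=h(z_v)d_v.$$
Say that $w$ {\em changes} if $m_w^{n+1}\ne m_w^n$. This has probability at most $d_w$. The difference $m_w^{n+1}-m_w^n$ is symmetric and bounded by $2$, so it is positive with probability at least $d_w/4$.

Let $|v|\le n$, and let $w_1,\dots,w_k$ be the children of $v$. Abbreviate $z_i=z_{w_i}$ and $d_i=d_{w_i}$, and define $Z$ and $G_i$ by \eqref{eq:ZG}. We claim that
\begin{align}
z_v&\ge(1-\theta)^{D+1}Z,\label{eq:z}\\
d_v&\ge(1-\theta)^{D+1}\sum_id_i\Big(G_i-\sum_{j\ne i}d_j\Big),\label{eq:small}\\
d_v&\ge\tfrac18f_*(1-\theta)^D\max_id_i.\label{eq:large}
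\end{align}
By Lemma~\ref{lem:dec}a), at the cost of a factor $(1-\theta)^D$ we may take the trees $T_{w_i}$ to be independent with laws $\mu_{w_i}$. For \eqref{eq:z} and \eqref{eq:small} we also require $X_v=0$, which costs a further factor $1-\theta$. Then \eqref{eq:z} is immediate.

For \eqref{eq:small}, consider the disjoint events that $w_i$ changes and no other child does. Let $s=\sum_{j\ne i}m^n_{w_j}$. A change of $w_i$ between $0$ and $1$ changes the sign of the total by one unit if $s\in\{-1,0\}$, and not at all otherwise. A change between $-1$ and $0$ does so if $s\in\{0,1\}$. A change between $-1$ and $1$ has the sum of these two effects. By symmetry, each of the two conditions on $s$ has probability $G_i$. The probability that another child changes is at most $\sum_{j\ne i}d_j$. Since $T_{w_i}$ is independent of the other trees, \eqref{eq:small} follows.

For \eqref{eq:large}, the difference at $w_i$ is positive with probability at least $d_i/4$. Independently, the sum of the other differences is non-negative with probability at least $1/2$. If both happen and $X_v=-\Sigma_v^n$, then $m_v^n=0$ and $m_v^{n+1}=1$.

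Put $\tau=\frac18f_*(1-\theta)^D\theta$. If some $d_i\ge\theta$, then \eqref{eq:large} gives $e_v\ge\tau$. Suppose instead that all $d_i<\theta$. Since $G_i\ge1/D$, the bracket in \eqref{eq:small} is at least $(1-D^2\theta)G_i$. By \eqref{eq:z}, $h(z_v)\ge(1-\theta)^{D+1}h(Z)$. Hence $e_v\ge\eta\,\Gamma\min_ie_{w_i}$. Define
$$\psi(v)=\eta^{|v|}g^{B(v)}.$$
By Lemma~\ref{lem:gain}, in both cases
\begin{equation}\label{eq:step}
e_v\ge\min\Big\{\tau,\ \min_{w\in\ch(v)}\frac{\psi(w)}{\psi(v)}e_w\Big\}.
\end{equation}

{\em A lower bound independent of $n$.} By \eqref{eq:eta} and steady branching, $\psi(v)\to\infty$ as $|v|\to\infty$. So $\psi$ attains its minimum on every $T_v$. If $|v|=n$, each child $w$ of $v$ has $d_w=\Prob(X_w\ne0)=\theta$, and therefore $e_v\ge\tau$. Upward induction with \eqref{eq:step} now gives
\begin{equation}\label{eq:uniform}
e_v\ge\tau\min_{u\in T_v}\frac{\psi(u)}{\psi(v)}\qquad\text{whenever }|v|\le n.
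\end{equation}
Call $v$ {\em good} if it minimizes $\psi$ on $T_v$. Every $T_u$ contains a good vertex, namely a minimizer of $\psi$ on $T_u$. A good vertex $v$ branches, because $\eta<1$. By \eqref{eq:uniform}, each of its children satisfies $e_w\ge\tau\psi(v)/\psi(w)\ge\tau/g$, and hence $d_w\ge\tau/2$, for all $n>|v|$. Requiring positive differences at two children and a non-negative total difference at the others, we obtain
\begin{equation}\label{eq:swing}
\Prob(\Sigma_v^{n+1}-\Sigma_v^n\ge2)\ge c_1:=\tfrac12(1-\theta)^D(\tau/8)^2,\qquad n>|v|.
\end{equation}

{\em Oscillation.} For a good vertex $v\ne o$ and $n>|v|$, let
$$E_n(v)=\{\Sigma_v^{n+1}-\Sigma_v^n\ge2,\ \ X_v=-\Sigma_v^n-2,\ \ X_{v^-}=D+2\}.$$
Its probability is at least $c_1f_*^2$. On this event the score of $v^-$ is at least $2J$, so every Viterbi alignment has state $a$ at $v^-$. Backtracking on $T^j$, for $j=n,n+1$, then assigns to $v$ the sign of $X_v+\Sigma_v^j+1$. This number equals $-1$ for $j=n$ and is at least $1$ for $j=n+1$.

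Thus $v$ oscillates on the event $O(v)$ that infinitely many $E_n(v)$ occur. By Fatou's lemma, $\Prob(O(v))\ge c_1f_*^2$. Every ray has infinitely many branching vertices, so there is an infinite antichain $u_1,u_2,\dots$. Choose a good strict descendant $v_i$ of each $u_i$. The event $O(v_i)$ is determined by the observations on $T_{u_i}$, and Lemma~\ref{lem:dec}b) completes the proof.
\end{proof}

The idea of linearizing the disagreement between two coupled solutions of a recursion comes from the study of endogeny \citep{AB,W}. There the recursion is the same at all vertices and is studied at a stationary law. In Theorem~\ref{thm:neg} the laws vary from vertex to vertex, and branching may be arbitrarily sparse. Lemma~\ref{lem:gain} takes the place of the eigenvalue calculation.

\subsection{Gaussian emissions}

The model above has scores on a lattice. The next examples do not, and their finite Viterbi alignments are almost surely unique. They use alternating transitions, $p_{aa}<p_{ba}$. For odd $L$, let $T(L)$ be the tree in which a vertex has four children if $L$ divides its depth, and one child otherwise. Its branching number is $4^{1/L}$, which tends to one as $L\to\infty$.

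\begin{theorem}\label{thm:gauss}
Let $P_a=N(\mu,1)$ and $P_b=N(-\mu,1)$. For every odd $L$ there is a non-empty open set of parameters $(p_{ab},p_{ba},\mu)$ for which almost surely infinitely many vertices of $T(L)$ oscillate.
\end{theorem}

\begin{proof}
Write $[r]=\max\{-1,\min\{r,1\}\}$ and $\eta=1/(80L)$. If $p_{ab}=p_{ba}=e/(1+e)$, then $\varphi(r)=-[r]$. Take a nearby matrix for which $\varphi_0=\log(p_{ab}/p_{ba})\ne0$ and
$$\sup_r|\varphi(r)+[r]|,\quad|\alpha+1|,\quad|\beta-1|,\quad|\varphi_0|\quad\text{are all less than }\eta.$$
Let $v$ branch, and let $w_1,\dots,w_4$ be its descendants $L$ levels down. The map $r\mapsto-[r]$ is $1$-Lipschitz and equals its own $L$th iterate. Hence, if $|\ell_u|\le\eta$ at $v$ and at all vertices strictly between $v$ and the $w_i$, then
\begin{equation}\label{eq:block}
\Big|r_v+\sum_{i=1}^4[r_{w_i}]\Big|\le8L\eta=\frac1{10}.
\end{equation}

Let $r_v(j)$ be the score of $v$ on the tree truncated at depth $|v|+jL$. If all $\ell_u$ were zero, we would have $r_v(j)=\Psi^j(0)$, where $\Psi=4\varphi^L$ and powers denote iterates. On $[-\frac12,\frac12]$ we have $\Psi(r)=4(\varphi_0-r)$. This map has the repelling fixed point $4\varphi_0/5\ne0$, so the orbit of $0$ leaves $[-\frac12,\frac12]$. By \eqref{eq:block}, the next iterate has modulus greater than $1.9$. Fix $N$ and a sign $\sigma$ with $\sigma\Psi^N(0)>1.9$. All the strict inequalities so far persist in a neighbourhood of the chosen matrix.

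Let $\nu_j$ be the supremum, over hidden configurations $y$, of
$$\Prob\big((-1)^{j-N}\sigma\, r_v(j)<3/2\ \big|\ Y=y\big).$$
We have $\ell_u=2\mu X_u$, and $|r_v(N)-\Psi^N(0)|$ is at most the sum of the finitely many $|\ell_u|$ involved. So for all small $\mu>0$, uniformly over the neighbourhood, $\nu_N\le1/12$ and the hypothesis of \eqref{eq:block} fails with conditional probability at most $1/24$. Suppose that this hypothesis holds and that three of the four $w_i$ have scores of modulus at least $3/2$ and of a common sign. Then $r_v$ has the opposite sign and modulus at least $1.9$. By conditional independence, $\nu_{j+1}\le1/24+6\nu_j^2$. Therefore $\nu_j\le1/12$ for all $j\ge N$.

Thus, given $Y$, with probability at least $5/6$ the scores $r_v(j)$ and $r_v(j+1)$ make $v$ a strong node of opposite types. By Fatou's lemma, this happens for infinitely many $j$ with conditional probability at least $5/6$. Along an infinite antichain of branching vertices these events are conditionally independent, so almost surely infinitely many of them occur.
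\end{proof}

\subsection{The binary tree}

When $\br(T)>1$, existence can depend on the parameters. We now locate the transition in one example. Let every vertex have two children, and let $p_{ab}=p_{ba}=\varepsilon\in(0,1/2)$. Let $X_v=Y_v$ with probability $\zeta\in(0,1)$, and $X_v=0$ otherwise. On a line this model is trivial, since every non-zero observation is a strong node.

The model is symmetric with $\theta=1-2\varepsilon$. Define $m_v^n$ and $\Sigma_v^n$ as in \S\ref{sec:neg}. For $|v|\le n$ we now have $m_v^n=X_v$ if $X_v\ne0$, and $m_v^n=\sgn\Sigma_v^n$ otherwise. Put
$$q_n=\Prob(m_o^n\ne0\mid Y_o=a),\qquad s_n=\E(m_o^n\mid m_o^n\ne0,\ Y_o=a).$$
Given $Y_o=a$, the values $m_w^{n+1}$ at the two children of $o$ are independent, and each equals $\pm1$ with probability $q_n(1\pm\theta s_n)/2$. With $t=t(s)=1-\theta^2s^2$, define
$$Q(q,s)=q\Big(2-q-\frac{qt}2\Big),\qquad F(q,s)=\frac{\theta s(2-q)}{2-q-qt/2}.$$
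These are the probability that the sum of the two values is non-zero and the conditional mean of its sign. Thus $(q_0,s_0)=(\zeta,1)$ and
\begin{equation}\label{eq:qs}
q_{n+1}=\zeta+(1-\zeta)Q,\qquad s_{n+1}=\frac{\zeta+(1-\zeta)QF}{\zeta+(1-\zeta)Q},
\end{equation}
with $Q$ and $F$ evaluated at $(q_n,s_n)$.

On $[0,1]^2$, the function $Q$ is concave in $q$ and non-decreasing in $s$, with $\max_qQ=2/(2+t)$. The function $F$ is non-decreasing in both variables. Also $Q\ge q(2-3q/2)$, which is at least $5q/4$ for $q\le1/2$ and at least $1/2$ for $q\ge1/2$. Hence $(q_n,s_n)$ eventually stays in $\mathcal K=[\frac12,1]\times[0,1]$. On $\mathcal K$, the right-hand sides of \eqref{eq:qs} exceed $Q$ and $F$ by amounts between $0$ and $2\zeta$. For $s>0$,
\begin{equation}\label{eq:sign}
F(q,s)-s\quad\text{has the sign of}\quad\frac{tq}{2-q}-2(1-\theta).
\end{equation}
It follows that the fixed points of $(Q,F)$ in $\mathcal K$ are $(2/3,0)$ and, if $\theta>3/4$, the point $(q^*,s^*)$ given by
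$$q^*=2-\frac1\theta,\qquad t^*:=t(s^*)=\frac{2(1-\theta)}{2\theta-1}.$$

\begin{lemma}\label{lem:attract}
Let $\theta>5/6$, and fix a neighbourhood of $(q^*,s^*)$. For all sufficiently small $\zeta$, the sequence $(q_n,s_n)$ eventually stays in this neighbourhood.
\end{lemma}

\begin{proof}
Take any sequence $\zeta\to0$ along which the lower and upper limits in $n$ of $q_n$ and $s_n$ converge, say to $\underline q,\overline q,\underline s,\overline s$. It suffices to show that $\underline q=\overline q=q^*$ and $\underline s=\overline s=s^*$.

On $\mathcal K$ we have $F\ge\theta s/(1-t/6)$, and $\theta/(1-t/6)\to6\theta/5>1$ as $s\to0$. By monotonicity, there are constants $\sigma>0$ and $\omega>1$, independent of $\zeta$, with $F\ge\min\{\omega s,\sigma\}$ on $\mathcal K$. Since $s_n>0$, we get $\underline s\ge\sigma$. Also $\underline q\ge1/2$. Passing to the limit in \eqref{eq:qs} gives
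$$\overline q\le\frac2{2+t(\overline s)},\qquad\overline s\le F(\overline q,\overline s),\qquad
\underline q\ge\min_{\underline q\le q\le\overline q}Q(q,\underline s),\qquad\underline s\ge F(\underline q,\underline s).$$
The first two inequalities and \eqref{eq:sign} give
$$\frac{t(\overline s)}{1+t(\overline s)}\ge2(1-\theta)=\frac{t^*}{1+t^*}.$$
Hence $\overline s\le s^*$ and $\overline q\le q^*$.

Now let $t=t(\underline s)\in[t^*,1]$. By concavity, $\underline q\ge\min\{Q(\underline q,\underline s),Q(q^*,\underline s)\}$. If $\underline q\ge Q(\underline q,\underline s)$, then $\underline q\ge2/(2+t)\ge Q(q^*,\underline s)$. So in either case
$$\underline q\ge V(t):=q^*(2-q^*-q^*t/2).$$
The inequality $\underline s\ge F(\underline q,\underline s)$ and \eqref{eq:sign} then imply
$$H(t):=tV(t)-2(1-\theta)(2-V(t))\le0.$$
The function $H$ is a concave quadratic, and $H(t^*)=0$ because $V(t^*)=q^*$. Since $V(1)\ge1/2$, we have $H(1)\ge\frac12-3(1-\theta)>0$. So $H>0$ on $(t^*,1]$. Therefore $t=t^*$, $\underline s=s^*$ and $\underline q\ge q^*$.
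\end{proof}

\begin{theorem}\label{thm:binary}
In the above model, for every $\varepsilon\in(0,1/2)$ other than $1/12$ there is $\zeta_0>0$ such that the following holds for $0<\zeta<\zeta_0$. If $\varepsilon<1/12$, an infinite Viterbi alignment exists almost surely. If $\varepsilon>1/12$, almost surely infinitely many vertices oscillate.
\end{theorem}

\begin{proof}
Let $\Delta_n^{\pm}$ be the probability, given $Y_o=a$, that exactly one of $m_o^n$ and $m_o^{n+1}$ equals $\pm1$. Let $\Delta_n$ be the column vector $(\Delta_n^+,\Delta_n^-)$. By symmetry, the sum of its entries is $|\Delta_n|=\E|m_o^{n+1}-m_o^n|$. For the pair $m_w^{n+1},m_w^{n+2}$ at a child $w$ of $o$, the corresponding vector given $Y_o=a$ is $\mathbb P\Delta_n$.

For $m\in\{-1,0,1\}$, the condition $\sgn(m+k)=1$ means $m=1$ if $k=0$, means $m\ne-1$ if $k=1$, and is impossible if $k=-1$. The condition $\sgn(m+k)=-1$ is symmetric. Accordingly, put
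$$M(q,s)=2\begin{pmatrix}1-q&q(1+\theta s)/2\\ q(1-\theta s)/2&1-q\end{pmatrix}\mathbb P,\qquad M_n=M(q_n,s_n).$$
With $\mathbf 1$ the matrix of ones, we have, entry by entry,
\begin{equation}\label{eq:sandwich}
(1-\zeta)\big(M_n-2|\Delta_n|\mathbf 1\big)\Delta_n\ \le\ \Delta_{n+1}\ \le\ \tfrac12(M_n+M_{n+1})\Delta_n.
\end{equation}
For the upper bound, update the two children one after the other and use the union bound. For the lower bound, keep only the events that $X_o=0$ and exactly one child changes, and note that a given child changes with probability at most $|\Delta_n|$.

The matrix $M(2/3,0)=\frac23\mathbf 1$ has spectral radius $4/3$. For $\theta>3/4$ the matrix $M^*=M(q^*,s^*)$ has positive entries, and
$$\tr M^*=\frac{(1-\theta)(4\theta+1)}\theta,\qquad\det M^*=\frac{(1-\theta)(6-8\theta)}\theta<0.$$
Its characteristic polynomial at $1$ therefore equals
$$1-\tr M^*+\det M^*=\frac{(2\theta-1)(6\theta-5)}\theta.$$
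One eigenvalue is negative and the other is the spectral radius. So the spectral radius is less than one if $\theta>5/6$, and greater than one if $\theta<5/6$.

Let $\varepsilon<1/12$, that is, $\theta>5/6$. By Lemma~\ref{lem:attract} and the upper bound in \eqref{eq:sandwich}, $\Delta_n$ decays geometrically for small $\zeta$. Every $T_v$ carries a copy of the model. By the Borel--Cantelli lemma, almost surely every $m_v^n$ is eventually constant. So are the scores, and an infinite Viterbi alignment exists.

Let $\varepsilon>1/12$. At each of the at most two fixed points of $(Q,F)$ in $\mathcal K$, the matrix $M$ is positive with spectral radius greater than one. Choose disjoint compact neighbourhoods of these points in $\mathcal K$, and for each a positive matrix $M'$ of spectral radius greater than one, such that $M$ strictly exceeds $M'$ in every entry throughout the neighbourhood. By compactness, for small $\zeta$ all fixed points of \eqref{eq:qs} in $\mathcal K$ lie in the relative interiors of these neighbourhoods, and $(1-\zeta)M$ still strictly exceeds $M'$ on them.

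Suppose that $\Delta_n\to0$. Then the increments of $(q_n,s_n)$ tend to zero. So all its limit points are fixed points of \eqref{eq:qs}, and it eventually stays in one of the neighbourhoods. By \eqref{eq:sandwich}, $\Delta_{n+1}\ge M'\Delta_n$ for all large $n$. Moreover $\Delta_n\ne0$, because with positive probability all observations on $T^n$ are $0$ and all those on the next level are $1$. The Perron--Frobenius theorem then gives $|\Delta_n|\to\infty$, a contradiction. Hence $\limsup_n|\Delta_n|>0$.

As in \eqref{eq:swing}, there is now $c_1>0$ such that, for every $v$, the event $\Sigma_v^{n+1}-\Sigma_v^n\ge2$ has probability at least $c_1$ for infinitely many $n$. On this event $k=-1-\Sigma_v^n$ lies in $\{-1,0,1\}$. Let $|v|\ge2$. Require in addition that $X_v=X_{v^-}=0$, and that the observations at the sibling and the grandparent of $v$ be non-zero with sum $2k$. Given the observations strictly below $v$, this has probability at least $\varepsilon^3\zeta^2(1-\zeta)^2$.

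Up to an additive constant, the three edges at $v^-$ then contribute $\frac J2y_{v^-}(2k+y_v)$ to the log-likelihood. The maximum over $y_{v^-}$ is $\frac J2|2k+y_v|$, which equals $\frac J2ky_v$ plus a constant. So for $j=n,n+1$, every Viterbi alignment on $T^j$ assigns to $v$ the sign of $\Sigma_v^j+k$. This sign is negative for $j=n$ and positive for $j=n+1$. All these events are determined by the observations on the tree below the grandparent of $v$, including the grandparent itself. Fatou's lemma and Lemma~\ref{lem:dec}b), applied to an infinite antichain of grandparents, finish the proof.
\end{proof}

The map $(Q,F)$ is not new. It describes the parsimony algorithm of \citet{F}, which retains information about the root for $\varepsilon<1/8$ \citep{SC}. It also describes the $\pm J$ spin glass on the Bethe lattice at zero temperature \citep{KT,Bl}, where the value $1-\varepsilon=11/12$ is known from stability calculations \citep{KT,CKR}. Theorem~\ref{thm:binary} adds a proof that this value, and not $\varepsilon=1/8$, governs the almost sure convergence of the alignment when $\zeta$ is small.

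\section{Conclusion}

Theorem~\ref{thm:pos}, Lemma~\ref{lem:subtree} and Theorem~\ref{thm:neg} together describe the reach of the two-state theorem on trees of bounded degree.

\begin{theorem}\label{thm:main}
Let $T$ be an infinite tree of bounded degree, and consider two-state HMMs with positive transition probabilities and $P_a\ne P_b$.
\begin{enumerate}[a)]
\item If $\br(T)=1$, then on $T$ and on each of its infinite subtrees, every such model almost surely has an infinite Viterbi alignment.
\item If $\br(T)>1$, then on some infinite subtree of $T$, some such model almost surely has no infinite Viterbi alignment. The model can be chosen with a finite alphabet and positive emission probabilities. If $T$ is spherically symmetric, the subtree can be taken to be $T$.
\end{enumerate}
\end{theorem}

Part a) does not need the bound on the degrees. We have not determined whether that bound, or the passage to a subtree, can be dropped in part b).

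\begin{thebibliography}{99}

\bibitem[Aldous and Bandyopadhyay(2005)]{AB}
Aldous, D., Bandyopadhyay, A., 2005. A survey of max-type recursive distributional equations. Ann. Appl. Probab. 15, 1047--1110.

\bibitem[B\"aumler(2018)]{B}
B\"aumler, J., 2018. Uniqueness and non-uniqueness for spin-glass ground states on trees. arXiv:1812.02469.

\bibitem[Bleher(1991)]{Bl}
Bleher, P.~M., 1991. The Bethe lattice spin glass at zero temperature. Ann. Inst. H. Poincar\'e Phys. Th\'eor. 54, 89--113.

\bibitem[Bleher et~al.(1998)]{BRZ}
Bleher, P.~M., Ruiz, J., Zagrebnov, V.~A., 1998. On the phase diagram of the random field Ising model on the Bethe lattice. J. Stat. Phys. 93, 33--78.

\bibitem[Caliebe(2006)]{C}
Caliebe, A., 2006. Properties of the maximum a posteriori path estimator in hidden Markov models. IEEE Trans. Inform. Theory 52, 41--51.

\bibitem[Caliebe and R\"osler(2002)]{CR}
Caliebe, A., R\"osler, U., 2002. Convergence of the maximum a posteriori path estimator in hidden Markov models. IEEE Trans. Inform. Theory 48, 1750--1758.

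\bibitem[Castellani et~al.(2005)]{CKR}
Castellani, T., Krzakala, F., Ricci-Tersenghi, F., 2005. Spin glass models with ferromagnetically biased couplings on the Bethe lattice: analytic solutions and numerical simulations. Eur. Phys. J. B 47, 99--108.

\bibitem[Chigansky and Ritov(2011)]{ChR}
Chigansky, P., Ritov, Y., 2011. On the Viterbi process with continuous state space. Bernoulli 17, 609--627.

\bibitem[Crouse et~al.(1998)]{CNB}
Crouse, M.~S., Nowak, R.~D., Baraniuk, R.~G., 1998. Wavelet-based statistical signal processing using hidden Markov models. IEEE Trans. Signal Process. 46, 886--902.

\bibitem[Durand et~al.(2004)]{DGG}
Durand, J.-B., Gon\c{c}alv\`es, P., Gu\'edon, Y., 2004. Computational methods for hidden Markov tree models: an application to wavelet trees. IEEE Trans. Signal Process. 52, 2551--2560.

\bibitem[Fitch(1971)]{F}
Fitch, W.~M., 1971. Toward defining the course of evolution: minimum change for a specific tree topology. Syst. Zool. 20, 406--416.

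\bibitem[Kwon and Thouless(1988)]{KT}
Kwon, C., Thouless, D.~J., 1988. Ising spin glass at zero temperature on the Bethe lattice. Phys. Rev. B 37, 7649--7654.

\bibitem[Lember and Koloydenko(2007)]{LK}
Lember, J., Koloydenko, A., 2007. Infinite Viterbi alignments in the two state hidden Markov models. arXiv:0711.0928.

\bibitem[Lember and Koloydenko(2010)]{LK2}
Lember, J., Koloydenko, A., 2010. A constructive proof of the existence of Viterbi processes. IEEE Trans. Inform. Theory 56, 2017--2033. arXiv:0804.2138.

\bibitem[Lember and Sova(2020)]{LS}
Lember, J., Sova, J., 2020. Existence of infinite Viterbi path for pairwise Markov models. Stochastic Process. Appl. 130, 1388--1425. arXiv:1708.03799.

\bibitem[Lyons(1989)]{L89}
Lyons, R., 1989. The Ising model and percolation on trees and tree-like graphs. Comm. Math. Phys. 125, 337--353.

\bibitem[Lyons(1990)]{L90}
Lyons, R., 1990. Random walks and percolation on trees. Ann. Probab. 18, 931--958.

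\bibitem[Newman and Stein(1992)]{NS}
Newman, C.~M., Stein, D.~L., 1992. Multiple states and thermodynamic limits in short-ranged Ising spin-glass models. Phys. Rev. B 46, 973--982.

\bibitem[Roch and Wang(2017)]{RW}
Roch, S., Wang, K.-C., 2017. Sufficient condition for root reconstruction by parsimony on binary trees with general weights. arXiv:1708.02524.

\bibitem[Steel and Charleston(1995)]{SC}
Steel, M., Charleston, M., 1995. Five surprising properties of parsimoniously colored trees. Bull. Math. Biol. 57, 367--375.

\bibitem[Warren(2006)]{W}
Warren, J., 2006. Dynamics and endogeny for recursive processes on trees. Stochastic Process. Appl. 116, 1488--1495.

\end{thebibliography}
\end{document}
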